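# HOW MANY LEVEL SETS DOES A TOPOLOGICAL MINIMAX THEOREM NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuy's topological minimax theorem requires all finite intersections of the level sets $\{y\in D\mid F(x,y)\ge\alpha\}$ to be connected. We determine, up to logarithmic factors in the exponent, how far this can be relaxed when $x$ ranges over a convex subset of $\mathbb R^n$. Let $D$ be compact, and let $F$ be quasiconvex in $x$, upper semi-continuous in $x$ in every line segment, and upper semi-continuous in $y$. A saddle-value is shown to exist if the intersections of at most $\exp(O(\sqrt n\log^2n))$ level sets are connected, at all levels just below the upper value. On the other hand, for large $n$ we construct a continuous function of this kind which has no saddle-value, although at every level the intersections of at most $\exp(\Omega(\sqrt n/\log^{3/2}n))$ level sets are connected. The critical number of level sets is therefore $\exp(n^{1/2+o(1)})$.

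## 1. Introduction

Let $C\subset\mathbb R^n$ be a convex set and $D$ a topological space, both nonempty. For a function $F:C\times D\to\mathbb R$ put
$$\eta:=\sup_{y\in D}\inf_{x\in C}F(x,y),\qquad \gamma:=\inf_{x\in C}\sup_{y\in D}F(x,y).$$
Always $\eta\le\gamma$, and $F$ has a *saddle-value* when equality holds. For $\alpha\in\mathbb R$ and a finite set $M\subset C$ write
$$D_\alpha(x)=\{y\in D\mid F(x,y)\ge\alpha\},\qquad D_\alpha^M=\bigcap_{x\in M}D_\alpha(x),\qquad D_\alpha^\emptyset=D.$$
We call $F$ *$(\alpha,k)$-connected* if $D_\alpha^M$ is connected, possibly empty, whenever $1\le|M|\le k$.

Connectedness entered minimax theory with Wu [15]. Tuy [13] then found a topological theorem containing that of Sion [12], and further results were obtained by König [6], Greco and Horvath [4] and others. Our starting point is Theorem 1 of Tuy's paper [14]. Consider the following case of its condition (B).

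(B) *$D$ is compact, and $F(x,y)$ is quasiconvex in $x$, upper semi-continuous (u.s.c.) in $x$ in every line segment, and u.s.c. in $y$.*

Under (B), that theorem gives a saddle-value if $F$ is $(\alpha,k)$-connected for all $\alpha$ in some interval $(\alpha_0,\gamma)$ and for *every* $k$. When $C$ is an interval, connectedness of single level sets is enough; see Ricceri [8]. This fails in the plane, as the function $\langle x,y\rangle$ on the product of a disc and a circle shows. Ricceri's results in higher dimension [9] assume uniqueness of optimal replies instead.

Let $k(n)$ be the least $k$ such that, for convex $C\subset\mathbb R^n$, condition (B) and $(\alpha,k)$-connectedness for all $\alpha$ in some interval $(\alpha_0,\gamma)$ always imply $\eta=\gamma$. We know of no published estimate for the growth of this number. The aim of this paper is to prove that, for all large $n$,
$$\exp\Big(\omega_1\frac{\sqrt n}{\log^{3/2}n}\Big)\le k(n)\le\exp\big(\omega_2\sqrt n\log^2(2n)\big),\tag{1}$$
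where $\omega_1,\omega_2>0$ are absolute constants. Thus Tuy's hypothesis can be cut down to a subexponential number of level sets, and the exponent $1/2$ is exact.

Section 2 contains an analytic lemma. In Section 3 it is used to trap convex bodies by few points, which yields the upper bound. Section 4 constructs the example for the lower bound, and Section 5 draws the consequences.

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\preceq$ for the order of symmetric matrices. The closed ball of radius $r$ about $0$ is $B_r$, and $B=B_1$.

## 2. The basic lemma

Convex functions in this section are finite on $\mathbb R^n$. A *test* of radius $r$ is a set $T$ of pairs $(\mu,t)$, containing $(\delta_0,0)$, where $t\ge0$ and $\mu$ is a finitely supported probability measure on $B_r$ with mean $0$. It acts on convex functions by
$$Tf(x)=\sup_{(\mu,t)\in T}\Big\{\int f(x+z)\,d\mu(z)-t\Big\}.$$
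The function $Tf$ is convex, and $T$ commutes with translations and with the addition of affine functions. Moreover
$$f(x)\le Tf(x)\le\max_{x+B_r}f,\qquad |Tf(x)-T\hat f(x)|\le\max_{x+B_r}|f-\hat f|.$$

Fix $a>0$. We say that $f$ *supports* $\hat f$ at $x$ if there is an affine function $\ell\le f$ with $\ell(x)=f(x)$ and $\hat f-\ell\ge-a(f-\ell)$ on $\mathbb R^n$.

A test of radius $r$ has *type* $(N,\kappa)$ if the following is true. Whenever $f$ is convex and $x,g\in\mathbb R^n$ satisfy
$$Tf(x+h)\le Tf(x)+\langle g,h\rangle+|h|^2\qquad(h\in B_r),\tag{2}$$
there are a set $X\subset x+B_r$ of at most $N$ points and a neighbourhood $\mathcal O$ of $0$ such that
$$T\hat f(x+u)\ge Tf(x)+\langle g,u\rangle-\kappa|u|^2\qquad(u\in\mathcal O)\tag{3}$$
for every convex $\hat f$ supported by $f$ at all points of $X$.

For a positive definite matrix $b$ and $\rho>0$, let $T_{b,\rho}$ arise from $T$ by mapping each $\mu$ by $\rho b^{-1/2}$ and multiplying each $t$ by $\rho^2$. By a change of variables, $T_{b,\rho}$ has the same property with $|h|^2$, $|u|^2$, $B_r$ replaced by $\langle h,bh\rangle$, $\langle u,bu\rangle$, $\rho b^{-1/2}B_r$.

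**Lemma 1.** *For every $a>0$ and every integer $j\ge0$ there is a test of type*
$$\Big((n+1)^{2j},\ \big(1-\tfrac1{8\sqrt n}\big)^ja\Big).$$

*Proof.* The test $\{(\delta_0,0)\}$, with $r=1$, has type $(1,a)$. Put $\theta=1/(4\sqrt n)$. Given $T$ of radius $r$ and type $(N,\kappa)$, we construct $T^+$ of type $((n+1)^2N,(1-\theta/2)\kappa)$.

The new test first spreads a point into a measure and then applies $T$ at each atom. In directions where the optimal measure is well spread, its mean can be shifted by changing weights. In the other directions, optimality gives a better curvature bound at the atoms.

I. *Construction.* Choose $R$ so large that $t^4/16\le t^2+2t/\sqrt\theta+3$ implies $t\le R-1$. Let
$$b(z,\Sigma)=(1-\theta)I+2\theta n\Sigma+\tfrac{\theta}{16}(6|z|^2+1)I,$$
and let $\mathcal B$ be the compact set of these matrices for $z\in B_R$ and $0\preceq\Sigma\preceq R^2I$.

For a probability measure $\mu$ on pairs $(z,b)\in B_R\times\mathcal B$, with expectation $\mathbf E$, set $m=\mathbf Ez$, $\Sigma=\mathbf Ezz^T$ and
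$$\Gamma(\mu)=(1-\theta)\mathbf E|z|^2+\tfrac\theta{16}\mathbf E|z|^4+\theta n|\Sigma|^2+\varepsilon\,\mathbf E|b-b(z,\Sigma)|^2 .$$
Here $\varepsilon>0$ will be small in terms of $n,r,\kappa$. Constants in $O(\cdot)$ depend only on these three numbers. Put $\rho=\varepsilon^3$, $f_b=T_{b,\rho}f$ and
$$T^+f(x)=\max_\mu\{\mathbf Ef_b(x+z-m)-\Gamma(\mu)\}.\tag{4}$$

The maximum exists because $f_b(x)$ is continuous in $(x,b)$. For fixed $m$ and $\Sigma$ the objective is affine in $\mu$. By Carathéodory's theorem some maximizer therefore has at most $n(n+3)/2+2\le(n+1)^2$ atoms. Hence (4) is a test whose measures lie in $B_{2R+1}$. We assign it the radius $4R+4$.

II. *Optimality conditions.* Suppose that (2) holds for $T^+$. We may take $x=0$, $g=0$ and $T^+f(0)=0$. Then $f(h)\le|h|^2$ on $B_{4R+4}$, while $f\ge0$ at some point of $B_{2R+1}$. By convexity, $f$ is $O(1)$-Lipschitz on $B_{2R+1}$. Consequently
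$$f_b(h)=f(h)+O(\rho)\le|h|^2+O(\rho)\qquad(h\in B_{2R},\ b\in\mathcal B).\tag{5}$$

Let $\mu$ be a maximizer at $0$ as above, with atoms $(z_i,b_i)$ and weights $w_i>0$. Put $x_i=z_i-m$ and choose $g_i\in\partial f_{b_i}(x_i)$. Then $\sum w_ig_i$ is a subgradient of $T^+f$ at $0$, so $\sum w_ig_i=0$.

The derivative of $\Gamma$ at $\mu$ is represented by the function
$$\pi_b(z)=(1-\theta)|z|^2+\tfrac\theta{16}|z|^4+2\theta n\langle z,\Sigma z\rangle+\varepsilon\big(|b-b(z,\Sigma)|^2+\langle z,Jz\rangle\big),$$
where $J=O(1)$ is a fixed matrix. Compare $\mu$ with $(1-t)\mu+t\delta_{(z,b)}$ and let $t\downarrow0$. The change of $m$ causes no first-order loss, since $\sum w_ig_i=0$. We obtain
$$f_b(z-m)\le\pi_b(z)-\lambda\quad\text{on }B_R\times\mathcal B,\tag{6}$$
where $\lambda=\mathbf E\pi_b(z)-\Gamma(\mu)=\theta n|\Sigma|^2+O(\varepsilon)$. Both sides of (6) have expectation $\Gamma(\mu)$, so equality holds at the atoms.

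III. *Estimates for the atoms.* By (5) and (6), every atom satisfies
$$2n\langle z,\Sigma z\rangle+\frac{|z|^4}{16}\le|z|^2+n|\Sigma|^2+\frac{|m|^2-2\langle z,m\rangle}{\theta}+O(\varepsilon).\tag{7}$$
Taking expectations,
$$n|\Sigma|^2+\tfrac1{16}\mathbf E|z|^4+|m|^2/\theta\le\operatorname{tr}\Sigma+O(\varepsilon).$$
Both $n|\Sigma|^2$ and $\mathbf E|z|^4$ are at least $(\operatorname{tr}\Sigma)^2$. So $\operatorname{tr}\Sigma\le16/17+O(\varepsilon)$, and for small $\varepsilon$
$$\operatorname{tr}\Sigma\le1,\qquad n|\Sigma|^2\le1,\qquad\mathbf E|z|^4\le5,\qquad|m|^2\le\theta .$$
Now (7) and the choice of $R$ give $|z_i|\le R-1$. Thus (6) implies
$$\tfrac12g_i=\tfrac12\nabla\pi_{b_i}(z_i)=(1-\theta)z_i+2\theta n\Sigma z_i+\tfrac\theta8|z_i|^2z_i+O(\varepsilon).\tag{8}$$
Averaging (8) yields $(1-\theta)|m|\le5^{3/4}\theta/8+O(\varepsilon)$, so in fact $|m|\le\theta$. Since $t^2+2t-t^4/16\le17$, a second use of (7) gives
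$$n\langle z_i,\Sigma z_i\rangle\le10 .\tag{9}$$

Next compare (6) at $(z_i,b_i)$ and at $(z_i,b(z_i,\Sigma))$. By (5), $\varepsilon|b_i-b(z_i,\Sigma)|^2=O(\rho)$, so $b_i=b(z_i,\Sigma)+O(\varepsilon)$. Hence
$$\mathbf Eb\preceq\big(1-\tfrac9{16}\theta+O(\varepsilon)\big)I+2\theta n\Sigma,\tag{10}$$
and $\frac12\nabla^2\pi_{b_i}(z_i)\preceq b_i-(\theta/16-O(\varepsilon))I$. By the last inequality and (6), for small $\varepsilon$,
$$f_{b_i}(x_i+h)\le f_{b_i}(x_i)+\langle g_i,h\rangle+\langle h,b_ih\rangle\qquad(h\in\rho b_i^{-1/2}B_r).$$
The type of $T$ now provides a set $X_i$ of at most $N$ points for each atom. Let $X=\bigcup X_i$.

IV. *Shifting the mean.* Suppose that $f$ supports $\hat f$ at all points of $X$. For a small vector $\sigma$ put
$$s=\frac1{5\theta},\qquad\xi_i=\tfrac12\langle g_i,\sigma\rangle,\qquad w_i'=w_i(1+s\xi_i),\qquad u=\sigma+s\,\mathbf E(\xi z).$$
As $\mathbf E\xi=0$, the weights $w_i'$ define a probability measure $\mu'$ on the same atoms. Its mean $m'$ satisfies $u+z_i-m'=x_i+\sigma$. By (9) and $\xi_i\xi_j\le(\xi_i^2+\xi_j^2)/2$, its second moment matrix satisfies
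$$|\Sigma'-\Sigma|^2=s^2\sum_{i,j}w_iw_j\xi_i\xi_j\langle z_i,z_j\rangle^2\le\frac{10s^2}n\,\mathbf E\xi^2 .$$
Equality in (6) gives
$$\sum_iw_i'f_{b_i}(x_i)-\Gamma(\mu')=-\theta n|\Sigma'-\Sigma|^2+O(\varepsilon|\sigma|^2).$$
Use $\mu'$ in (4), and apply (3) at each atom:
$$\begin{aligned}T^+\hat f(u)&\ge\sum_iw_i'\big(f_{b_i}(x_i)+2\xi_i-\kappa\langle\sigma,b_i\sigma\rangle\big)-\Gamma(\mu')\\&\ge(2s-10\theta s^2)\mathbf E\xi^2-\kappa\langle\sigma,(\mathbf Eb)\sigma\rangle-O(\varepsilon|\sigma|^2+|\sigma|^3).\end{aligned}$$
The coefficient $2s-10\theta s^2$ is zero.

By (8), $\mathbf E(\xi\langle z,\sigma\rangle)\ge(1-\theta)\langle\sigma,\Sigma\sigma\rangle-O(\varepsilon|\sigma|^2)$. Therefore
$$|u|^2\ge(1-O(\varepsilon))|\sigma|^2+\frac3{10\theta}\langle\sigma,\Sigma\sigma\rangle .$$
In particular, the linear map $\sigma\mapsto u$ is invertible. Since $2\theta n=1/(8\theta)$, comparison with (10) gives
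$$\langle\sigma,(\mathbf Eb)\sigma\rangle\le(1-\theta/2)|u|^2-(\theta/16-O(\varepsilon))|\sigma|^2 .$$
For small $\varepsilon$ we conclude that $T^+\hat f(u)\ge-(1-\theta/2)\kappa|u|^2$ in a neighbourhood of $0$ independent of $\hat f$. □

## 3. The minimax theorem

Convex bodies, that is, compact convex sets with interior points, carry the Hausdorff metric. For a family $\mathcal F$ of bodies and a finite set $P$, let $\mathcal F(P)$ consist of the members whose interiors miss $P$. We say that $P$ *traps* $\mathcal F$ if $\mathcal F(P)$ has a nonempty, relatively open and closed subset whose members have a common interior point.

**Lemma 2.** *There is an absolute constant $\omega_2$ such that every nonempty compact family $\mathcal F$ of convex bodies in $\mathbb R^n$ is trapped by at most $\exp(\omega_2\sqrt n\log^2(2n))$ points.*

*Proof.* I. *Inscribed ellipsoids.* For a body $K$ with support function $h_K$, let
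$$f_K(x)=\max_{|v|=1}\{\langle v,x\rangle-h_K(v)\}.$$
This function is convex and $1$-Lipschitz. It equals $-\operatorname{dist}(x,\partial K)$ on $K$ and is positive elsewhere.

Put $\Phi(z)=-(1-|z|^2)^{1/2}$. (Half-ellipsoids are used in a similar way in [5].) For symmetric $H$ and $A=2I+H$,
$$\max_{z\in B}\{f_K(c+Az)-\Phi(z)\}=\max_{|v|=1}\{\langle v,c\rangle+(|Av|^2+1)^{1/2}-h_K(v)\}.\tag{11}$$
This convex function of $(c,H)$ is nonpositive exactly when $K$ contains the ellipsoid $E(c,H)=c+(A^2+I)^{1/2}B$.

Every body contains a unique ellipsoid of largest volume, its John ellipsoid [11]. By uniqueness it depends continuously on the body. Choose $K_*\in\mathcal F$ for which this volume is least. After a linear transformation, the John ellipsoid of $K_*$ is a ball of radius $\sqrt5$, that is, a translate of $E(0,0)$.

Since $\log\frac{1+(2+t)^2}5=\frac45t-\frac3{25}t^2+O(t^3)$, we can fix $r_0\in(0,1/10)$ with
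$$\log\frac{1+(2+t)^2}5\le\frac45\Big(t-\frac{t^2}7\Big)\qquad(|t|\le r_0).$$
Let $\mathcal U$ be the compact set of those $K\in\mathcal F$ whose John ellipsoid has the form $E(c_K,H_K)$ with $|H_K|\le r_0$. For these bodies the choice of $K_*$ gives $\operatorname{tr}H_K\ge|H_K|^2/7$. Thus
$$G(H):=\operatorname{tr}H-|H|^2/14\quad\text{satisfies}\quad G(H_K)\ge|H_K|^2/14 .$$

II. *A perturbed extremal problem.* Put $\delta=1/(500n)$ and $a=2/\delta$, and let $\Lambda$ be a large absolute constant. Lemma 1, with $j=O(\sqrt n\log(2n))$, gives a test $T$ of type $(N,\delta/\Lambda)$ with $\log N=O(\sqrt n\log^2(2n))$. Define
$$\tilde f_K=T_{\Lambda I,\rho}\big(f_K+\delta|\cdot|^2\big)-\delta|\cdot|^2 .$$
The measures of a test have mean $0$. So $\tilde f_K$ is a supremum of averages of translates of $f_K$ plus constants, and is convex.

Given $\varepsilon>0$, take $\rho$ so small that the rescaled test has radius at most $\varepsilon$ and $f_K\le\tilde f_K\le f_K+\varepsilon$ for all $K$. Below $\varepsilon$ is sufficiently small, and $o(1)$ refers to $\varepsilon\to0$ with $n$ fixed.

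For $K\in\mathcal U$ let $Z(K)$ be the compact convex set of pairs $(c,H)$ with
$$|H|\le1,\qquad\tilde f_K(c+(2I+H)z)\le\Phi(z)\quad(z\in B),$$
and let $\Psi(K)$ be the maximum of $G(H)$ on $Z(K)$. By (11), the pair $(c_K,H_K-2\varepsilon I)$ is strictly feasible. Hence $\Psi$ is continuous, and
$$\Psi(K)\ge G(H_K-2\varepsilon I)\ge|H_K|^2/14-o(1).\tag{12}$$

Also $\Psi(K_*)\le0$. Indeed, if $(c,H)\in Z(K_*)$, then $K_*$ contains a translate of $E(0,tH)$ for $0\le t\le1$. Maximality of its John ellipsoid forces $\operatorname{tr}H\le0$.

Let $K_0$ minimize $\Psi$ on $\mathcal U$, and let $\zeta_0=(c_0,H_0)$ be optimal in $Z(K_0)$. Then $G(H_0)\le0$. By (12), $H_{K_0}=o(1)$, and the feasible matrix $H_{K_0}-2\varepsilon I$ is optimal up to $o(1)$. Since $G$ is strongly concave, $H_0=o(1)$.

III. *Contact points.* Put $A_0=2I+H_0$. Call $z\in B$ *active* if $\tilde f_{K_0}(c_0+A_0z)=\Phi(z)$. The body $K_0$ contains a ball of radius $\sqrt5-o(1)$ about $c_0$. So an active $z$ satisfies $\Phi(z)\le2|z|-\sqrt5+o(1)$, which forces
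$$|z|=2/\sqrt5+o(1),\qquad\Phi(z)=-1/\sqrt5+o(1).$$
At $x=c_0+A_0z$, the convex function $\tilde f_{K_0}$ is touched from above by $\Phi(A_0^{-1}(\cdot-c_0))$. The Hessian of the latter function is bounded by an absolute constant within distance $1/10$ of $x$. In particular, $\tilde f_{K_0}$ is differentiable at $x$, with gradient $(\sqrt5/2)z+o(1)$.

We use the Kuhn–Tucker theorem for a compact continuous family of convex constraints with a strictly feasible point [1, Section 5.4]. It says that, at a maximum, the gradient of the objective is a nonnegative combination of subgradients of active constraints, no more in number than the variables. Thus there are at most $n(n+3)/2$ active points $z_i$, with corresponding points $x_i$ and gradients $g_i$, and numbers $\lambda_i>0$ such that
$$\sum_i\lambda_i\langle g_i,c+Hz_i\rangle=\operatorname{tr}H-\tfrac17\langle H_0,H\rangle\quad\text{for all }(c,H).\tag{13}$$
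Take $c=0$, first with $H=I$ and then with $H=vv^T$. As $g_i=(\sqrt5/2)z_i+o(1)$, we find
$$\sum\lambda_i\le2n,\qquad I\preceq\sum\lambda_ig_ig_i^T\preceq2I.\tag{14}$$

IV. *The set $P$.* If $\Lambda$ is large enough, the rescaled form of (2) holds at each $x_i$ for $f=f_{K_0}+\delta|\cdot|^2$. Let $X_i$ be the resulting set of at most $N$ points. Each $x\in X_i$ lies in $K_0$ at distance at least $1/4$ from $\partial K_0$. Choose a nearest point $p(x)\in\partial K_0$, and let $P$ consist of all these points. Then $|P|\le Nn(n+3)/2$ and $K_0\in\mathcal F(P)$.

Let $K\in\mathcal F(P)$ and $x\in X_i$. The unit vector $v$ in the direction of $p(x)-x$ is a subgradient of $f_{K_0}$ at $x$. Since $f_K(p(x))\ge0$, we have for all $h$
$$f_K(x+h)\ge-|x+h-p(x)|\ge f_{K_0}(x)+\langle v,h\rangle-2|h|^2 .$$
Also $f(x+h)$ exceeds $f(x)+\langle v+2\delta x,h\rangle$ by at least $\delta|h|^2$. Hence $f$ supports $f_K+\delta|\cdot|^2$ at $x$. By (3),
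$$\tilde f_K(x_i+u)\ge\Phi(z_i)+\langle g_i,u\rangle-2\delta|u|^2\tag{15}$$
for $u$ in a neighbourhood of $0$ independent of $K$.

V. *The trap.* For $K\in\mathcal U\cap\mathcal F(P)$, let $Z^+(K)$ be the part of $Z(K)$ where $G\ge G(H_0)$. This set is convex, and it is nonempty by the choice of $K_0$.

Suppose it contains $\zeta_0+(c,H)$, where $s=(|c|^2+|H|^2)^{1/2}$ is small. By (15) and (13), the numbers $t_i=\langle g_i,c+Hz_i\rangle$ satisfy
$$t_i\le4\delta s^2,\qquad\sum\lambda_it_i\ge|H|^2/14 .$$
Hence $|H|^2\le112n\delta s^2\le s^2/4$. Since all $\lambda_i$ are positive, also $t_i=O(s^2)$. Then (14) gives
$$|c|\le\Big(\sum\lambda_i\langle g_i,c\rangle^2\Big)^{1/2}\le\Big(\sum\lambda_i|Hg_i|^2\Big)^{1/2}+O(s^2)\le\sqrt2\,|H|+O(s^2).$$
Therefore $s^2\le\frac34s^2+O(s^3)$. So there is $s_0>0$, independent of $K$, such that $0<s\le s_0$ is impossible.

It follows that either $Z^+(K)=\{\zeta_0\}$, or $Z^+(K)$ contains a point at distance at least $s_0$ from $\zeta_0$. The first alternative is equivalent to $\zeta_0\in Z(K)$. Thus both are closed conditions on $K$.

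Let $\mathcal T\ni K_0$ be the set defined by the first alternative. It is open and closed in $\mathcal U\cap\mathcal F(P)$. Its members have $\Psi(K)\le0$, so by (12) they are interior to $\mathcal U$ in $\mathcal F$. Hence $\mathcal T$ is open and closed in $\mathcal F(P)$. All its members contain $E(c_0,H_0)$. □

**Theorem 1.** *Let $C\subset\mathbb R^n$ be convex, assume* (B)*, and let $k=\lfloor\exp(\omega_2\sqrt n\log^2(2n))\rfloor$. If $F$ is $(\alpha,k)$-connected for some $\alpha<\gamma$, then $\eta\ge\alpha$. In particular, if this holds for all $\alpha$ in some interval $(\alpha_0,\gamma)$, then $F$ has a saddle-value.*

*Proof.* We omit the subscript $\alpha$. We first show that
$$D^M\ne\emptyset\quad\text{whenever }|M|\le k+1.\tag{16}$$
This is Tuy's argument [14, Lemma 1], with the number of sets counted. Each $D(x)$ is nonempty because $\alpha<\gamma$. Suppose that intersections of at most $j\le k$ sets are nonempty, but $D^M\cap D(a)\cap D(b)=\emptyset$ with $|M|=j-1$.

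For $x\in[a,b]$ the set $D^M\cap D(x)$ is nonempty and connected, and it lies in $D(a)\cup D(b)$. So it misses exactly one of $D(a),D(b)$. By (B), the set $\{F<\alpha\}$ is open in $[a,b]\times D$: the inequality at the two ends of a short interval persists for nearby $y$, and then holds on the whole interval. As $D$ is compact, each of the two alternatives holds on an open subset of $[a,b]$. Both occur, a contradiction. This proves (16).

Assume now that $\eta<\alpha$. By compactness there is a polytope $\Delta\subset C$ such that all the convex sets
$$C(y)=\{x\in\Delta\mid F(x,y)<\alpha\}$$
are nonempty. We may suppose that $\Delta$ and $C$ have the same affine hull, and we work in it. Its dimension is positive since $\eta<\gamma$.

Let $K(y)$ be the closure of $C(y)$. By upper semi-continuity in line segments, $C(y)$ contains a small homothetic copy of $\Delta$ about each of its points. Thus $K(y)$ is a convex body, and $\operatorname{int}K(y)=C(y)\cap\operatorname{int}\Delta$. Upper semi-continuity in $y$ gives, for nets,
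$$y_\nu\to y,\quad K(y_\nu)\subset K_\nu,\quad K_\nu\to K\quad\Longrightarrow\quad K(y)\subset K.\tag{17}$$
Hence the family $\mathcal F$ of compact convex subsets of $\Delta$ containing some $K(y)$ is a compact family of bodies.

Lemma 2 gives a set $P$ with $|P|\le k$ and a nonempty open and closed set $\mathcal T\subset\mathcal F(P)$, whose members have a common interior point $c_0$. Points outside $\operatorname{int}\Delta$ may be deleted from $P$. Then $y\in D^P$ if and only if $K(y)\in\mathcal F(P)$.

Two members $K\subset K'$ of $\mathcal F(P)$ are joined in it by the path $(1-t)K+tK'$. So both or neither belong to $\mathcal T$. Together with (17), this shows that
$$\{y\in D^P\mid K(y)\in\mathcal T\}$$
is nonempty, and that both it and its complement in $D^P$ are closed. It is therefore all of $D^P$. (If $P=\emptyset$, the same conclusion follows from $K\subset\Delta\in\mathcal F$ for all $K\in\mathcal F$.) Thus $c_0\in C(y)$ for every $y\in D^P$. This means $D^{P\cup\{c_0\}}=\emptyset$, contrary to (16). □

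## 4. The lower bound

**Theorem 2.** *There is an absolute constant $\omega_1>0$ with the following property. Let $n$ be sufficiently large and $k=\lfloor\exp(\omega_1\sqrt n/\log^{3/2}n)\rfloor$. Then there are a compact metric space $D$ and a continuous function $F:B\times D\to\mathbb R$ such that*

(i) *$F$ is the minimum of $1$ and a function convex in $x$, so* (B) *holds;*

(ii) *$F$ is $(\alpha,k)$-connected for every $\alpha\in\mathbb R$;*

(iii) *$\eta=0$ and $\gamma=1$.*

We shall replace the squared distance from a set of $k$ points by a function which is subharmonic where it is small. As in Earnshaw's theorem of electrostatics, the maximum principle then excludes traps. Since the points may cluster at arbitrarily many scales, the function is defined through trees. Their cost is a multiscale relative of entropy-constrained quantization [2].

Put $L=\log k$. The sign $\lesssim$ hides an absolute constant. Let
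$$h_0(t)=t\log(e/t)\quad(0\le t\le1),\qquad h=h_0+k^{-2},\qquad\beta=\int_0^1\frac{dt}{h(t)},$$
and put $h_0(t)=1$ for $t>1$. The function $h_0$ is nondecreasing and subadditive. Also
$$h(t)\le4L(t+k^{-2}),\qquad 1/2\le\beta\lesssim\log L.$$

Define $\varphi$ on $[0,1]$ by $\varphi''=-1/h$ and $\varphi(0)=\varphi(1)=0$. Then $\varphi'$ has oscillation $\beta$, and $0\le\varphi(t)\le\beta t$.

Let $\chi$ be the $C^1$ function with $\chi=0$ on $[0,1]$, $\chi''=h(\chi')$ on $(1,1+\beta)$, and $\chi'=1$ beyond. The convex function $\psi(z)=\chi(|z|)$ on $\mathbb R^n$ satisfies $|\nabla\psi|\le1$ and $\psi(z)\ge|z|-1-\beta$. Its Hessian has eigenvalues $\chi''$ and $\chi'/|z|$, so
$$\nabla\psi\text{ is }h(G)\text{-Lipschitz on every convex set where }|\nabla\psi|\le G.\tag{18}$$

Let $j_0\lesssim\log L$ be the least integer with $2^{j_0}\ge16L(1+5\beta)$. In this section $\theta=1/(j_0L)$ and $R_j=2^{-j}$. For large $k$ we have $\theta\beta\le1/2$.

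A *tree* consists of:

- partitions $\mathcal P_0,\mathcal P_1,\dots$ of $\{1,\dots,k\}$, where $\mathcal P_0$ has one cell and each partition refines the preceding one;
- a *centre* $z_Q\in\mathbb R^n$ for each cell $Q$ at each level;
- *sites* $u_1,\dots,u_k\in\mathbb R^n$.

The *children* of $Q\in\mathcal P_j$ are the cells $Q'\in\mathcal P_{j+1}$ contained in $Q$. For weights $w\in\mathbb R_+^k$ put $w_Q=\sum_{i\in Q}w_i$ and
$$\Gamma(w)=\theta\sum_{j\ge0}R_j^2\sum_{Q\in\mathcal P_j}\Big[\sum_{i\in Q}w_i\,\psi\Big(\frac{u_i-z_Q}{R_j}\Big)+w_Q\sum_{Q'}\varphi\Big(\frac{w_{Q'}}{w_Q}\Big)\Big].$$
Cells of weight zero contribute zero, and we admit only trees for which $\Gamma$ is finite for all $w$. The second term in the bracket, the *splitting term*, is nonnegative, concave and positively homogeneous in $w$. It is therefore nondecreasing in each weight.

For $\mathbf x=(x_1,\dots,x_k)\in B^k$ and a probability vector $w$, define
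$$S(\mathbf x,w)=\inf_{\text{trees}}\Big\{\sum w_i|x_i-u_i|^2+\Gamma(w)\Big\},\qquad U(\mathbf x,w)=\sum w_i|x_i|^2-S(\mathbf x,w).$$
Placing all sites at one point shows that
$$0\le S(\mathbf x,w)\le\sum w_i|x_i-c|^2\qquad(c\in\mathbb R^n).\tag{19}$$
The function $U(\mathbf x,\cdot)$ is finite, convex and lower semi-continuous on a simplex. Hence it is continuous [10, Theorem 10.2].

**Lemma 3.** *There is a number $\tau\lesssim L^2\log^3L$ with the following property. If $\mathbf x\in B^k$ and all $w_i>0$, then an optimal tree exists, and its sites satisfy $|u_i-x_i|\le\theta$. For this tree there is a matrix $A\succeq0$ with $\operatorname{tr}A\le\tau$ such that*
$$2\Big\langle v,\sum\nu_ix_i\Big\rangle\le\langle v,Av\rangle-\nabla^2\Gamma(w)[\nu,\nu]\tag{20}$$
*for all $v\in\mathbb R^n$ and all $\nu\in\mathbb R^k$ with $\sum\nu_i=0$.*

*Proof.* After minimizing over each centre, the cost is lower semi-continuous in the sites and the partitions, and coercive in the sites. The sequences of partitions form a compact space. So an optimal tree exists.

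Write $Q_j(i)$ for the cell of $\mathcal P_j$ containing $i$. Stationarity in the sites and in the centres gives
$$x_i=u_i+\frac\theta2\sum_jR_j\nabla\psi\Big(\frac{u_i-z_{Q_j(i)}}{R_j}\Big),\tag{21}$$
$$\sum_{i\in Q}w_i\nabla\psi\Big(\frac{u_i-z_Q}{R_j}\Big)=0\qquad(Q\in\mathcal P_j).\tag{22}$$
In particular $|x_i-u_i|\le\theta$.

I. *The sites in a cell are close together.* Let $j\ge1$ and $i\in Q\in\mathcal P_j$. Make $\{i\}$ a separate cell with centre $u_i$ from level $j$ onwards. The splitting term at level $j-1$ increases by at most $\beta w_i$, and the later ones do not increase. The $\psi$-terms of $i$ at levels $\ge j$ disappear. Optimality gives $\psi((u_i-z_Q)/R_j)\le4\beta$, whence
$$|u_i-z_Q|\le(1+5\beta)R_j.\tag{23}$$

II. *Entropy.* For each cell $Q$ choose a child $Q^*$ of largest weight, and call the other children *light*. The whole tree has at most $k-1$ light children. Let $H(Q)$ be the entropy of the probabilities $p_{Q'}=w_{Q'}/w_Q$. Light children have $p_{Q'}\le1/2$, so
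$$\sum_{Q'\text{ light}}h_0(p_{Q'})\le3H(Q).\tag{24}$$

Put $Z_i=1+\log(1/w_i)+\sum_mH(Q_m(i))$, and let $i$ be random with law $w$. The chain rule for entropy gives
$$\mathbf E\Big(\sum_{m\ge j}H(Q_m)\,\Big|\,Q_j\Big)\le L.$$
Expanding the cube and conditioning three times, as in Khasminskii's lemma, we get $\mathbf E(\sum_mH(Q_m))^3\le6L^3$. Also $\log(1/w_i)$ exceeds $L+t$ with probability at most $e^{-t}$. Hence
$$\mathbf EZ^3\lesssim L^3.\tag{25}$$

For fixed $i$, write $Q_m=Q_m(i)$ and $p_m=w_{Q_{m+1}}/w_{Q_m}$. If $p_m\le1/2$, then $h_0(1-p_m)\le2\log(1/p_m)$. Otherwise $h_0(1-p_m)\le3H(Q_m)$, by (24) and subadditivity. Thus
$$\sum_mh_0(1-p_m)\le3Z_i.\tag{26}$$

III. *The points $x_l$ in a cell are close together.* We claim that
$$\operatorname{diam}\{x_l\mid l\in Q_j(i)\}\lesssim\beta R_j(1+Z_i/L).\tag{27}$$
Let $Y_m$ be the convex hull of the points $(u_l-z_{Q_m})/R_m$ with $l\in Q_{m+j_0}$. By (23), its diameter is at most $1/(8L)$. Let $\lambda_m$ be the Lipschitz constant of $\nabla\psi$ on $Y_m$.

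If $Q_{m+j_0}=Q_m$, optimality of the centre forces $\psi=0$ on $Y_m$. Then $\lambda_m=0$.

There are at most $j_0k$ other levels $m$. For such a level put
$$G=\max_{Y_m}|\nabla\psi|,\qquad t=1-w_{Q_{m+j_0}}/w_{Q_m}.$$
By (18), any two values of $\nabla\psi$ on $Y_m$ differ by at most $h(G)/(8L)\le(G+k^{-2})/2$. So (22) implies $(1-t)(G-k^{-2})/2\le t$. As $G\le1$, it follows that $G\le4t+k^{-2}$. Since $t\le\sum_{m\le m'<m+j_0}(1-p_{m'})$, we obtain
$$\lambda_m\le h(G)\lesssim Lk^{-2}+\sum_{m\le m'<m+j_0}h_0(1-p_{m'}).$$
By (26), $\sum_m\lambda_m\lesssim j_0Z_i$.

Now subtract (21) for $l,l'\in Q_j$, where $j\ge1$. At levels $m\le j-j_0$ use $\lambda_m$. At the remaining levels $m\le j$ use the global Lipschitz constant $2$. At levels $m>j$ use $|\nabla\psi|\le1$. This gives
$$|x_l-x_{l'}|\lesssim(1+\theta j_0Z_i)|u_l-u_{l'}|+\theta R_j,$$
and (27) follows from (23). For $j=0$ it is trivial. In particular, $x_l$ is constant on each cell of the partition at which the sequence $\mathcal P_j$ stabilizes.

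IV. *The matrix $A$.* Let $\bar x_Q$ be the $w$-weighted mean of the $x_l$, $l\in Q$. For a child $Q'$ of $Q\in\mathcal P_j$ put
$$t_{Q'}=\nu_{Q'}-p_{Q'}\nu_Q,\qquad d_{Q'}=\bar x_{Q'}-\bar x_{Q^*},\qquad a_{Q'}=\frac{w_Q\,h(p_{Q'})}{\theta R_j^2},$$
where $\nu_Q=\sum_{l\in Q}\nu_l$. Summing over the children of $Q$, we have $\sum t_{Q'}=0$ and
$$\sum t_{Q'}d_{Q'}=\sum\nu_{Q'}\bar x_{Q'}-\nu_Q\bar x_Q.$$
Telescoping these identities, and differentiating the splitting terms twice, we get
$$\sum_i\nu_ix_i=\sum_{Q'\text{ light}}t_{Q'}d_{Q'},\qquad-\nabla^2\Gamma(w)[\nu,\nu]\ge\sum_{Q'\text{ light}}\frac{t_{Q'}^2}{a_{Q'}} .$$
Hence (20) holds with $A=\sum_{Q'\text{ light}}a_{Q'}d_{Q'}d_{Q'}^T$. By (27), (24) and (25),
$$\operatorname{tr}A\lesssim\frac{\beta^2}\theta\,\mathbf E\big[(1+Z/L)^2Z\big]\lesssim j_0\beta^2L^2\lesssim L^2\log^3L.\qquad\square$$

*Proof of Theorem 2.* Choose $\omega_1$ so small that $4\tau<n-1$ for large $n$.

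I. *The function $F$.* Let $\mathcal Q$ be the set of convex $4$-Lipschitz functions $q:B\to[-8,1]$ such that $\sum w_iq(x_i)\le U(\mathbf x,w)$ for all $\mathbf x\in B^k$ and all probability vectors $w$. This set is convex and compact in the uniform norm. We claim that
$$\max_{q\in\mathcal Q}\sum w_iq(x_i)=U(\mathbf x,w).\tag{28}$$

By continuity we may suppose that all $w_i>0$. Take an optimal tree and put $\delta_i=\partial\Gamma(w)/\partial w_i$. By concavity and homogeneity, $\Gamma(w')\le\sum\delta_iw_i'$ for all $w'\ge0$, with equality at $w$. Define
$$q(x)=|x|^2-\min_i\{|x-u_i|^2+\delta_i\}.$$
This is a maximum of affine functions with slopes $2u_i$, so it is convex and $4$-Lipschitz. Also $\sum w_iq(x_i)\ge U(\mathbf x,w)\ge0$.

Given any $(\mathbf x',w')$, let $\iota(l)$ be an index attaining the minimum at $x_l'$. Pull back the partitions, centres and sites along $\iota$. The value of $\Gamma$ for the new tree at $w'$ equals its value for the old tree at the image of $w'$ under $\iota$. Consequently
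$$S(\mathbf x',w')\le\sum w_l'\big(|x_l'|^2-q(x_l')\big),$$
which is the inequality defining $\mathcal Q$. It implies $q(x)\le|x|^2\le1$ on $B$. Since $q$ is nonnegative somewhere in $B$, also $q\ge-8$. Thus $q\in\mathcal Q$, and (28) is proved.

Let $\mathbb S$ be the unit sphere of $\mathbb R^n$. Fix $r=R_j\le1/4$ so small that the closed $5r$-neighbourhood of a two-dimensional subspace covers less than $1/(2k)$ of the measure of $\mathbb S$. Put
$$D=\mathbb S\times\mathcal Q,\qquad F(x,(c,q))=\min\Big\{1,\ \frac2{r^2}\big(q(x)-2\langle c,x\rangle+1\big)\Big\}.$$
Then $F$ is continuous and satisfies (i). We have $F(c,(c,q))\le0$. By (19), the function $q=2\langle c,\cdot\rangle-1$ belongs to $\mathcal Q$, and it makes $F$ vanish identically in $x$. Hence $\eta=0$.

II. *Reduction to the sphere.* Fix $M=\{x_1,\dots,x_k\}\subset B$, with repetitions allowed. For $c\in\mathbb R^n$ let
$$V(c)=\min_w\Big\{\sum w_i|x_i-c|^2-S(\mathbf x,w)\Big\}.$$
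By (28) and the minimax theorem for continuous biaffine functions on compact convex sets [12],
$$V(c)=\max_{q\in\mathcal Q}\min_i\{q(x_i)-2\langle c,x_i\rangle+|c|^2\}.$$
For $\alpha\le1$, the compact set $D_\alpha^M$ therefore projects onto
$$Y=\{c\in\mathbb S\mid V(c)\ge\alpha r^2/2\},$$
with convex fibres. For $\alpha>1$ it is empty. To prove (ii), it suffices to show that $Y$ is connected.

We shall use the bounds
$$0\le V(c)\le\operatorname{dist}(c,M)^2,\qquad V(c)\ge r^2/2\ \text{ if }\operatorname{dist}(c,M)\ge r.\tag{29}$$
The first two follow from (19). For the last, put $u_i=c+r(x_i-c)/|x_i-c|$. Use one cell with centre $c$ up to level $j$, and singletons with centres $u_i$ afterwards. Then $\Gamma(w)\le\theta\beta r^2\le r^2/2$, while $|x_i-c|^2-|x_i-u_i|^2\ge r^2$.

Applying (29) to a singleton $M$ shows that $\gamma=1$. This proves (iii).

III. *Subharmonicity.* Write $V(c)=|c|^2-W(c)$, where
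$$W(c)=\max_w\Big\{2\Big\langle c,\sum w_ix_i\Big\rangle-U(\mathbf x,w)\Big\}.$$
Let $\mathcal K$ be the set of quadratic forms $\Theta$ on $\{\nu\mid\sum\nu_i=0\}$ such that, for some $A\succeq0$ with $\operatorname{tr}A\le\tau$,
$$2\Big\langle v,\sum\nu_ix_i\Big\rangle\le\langle v,Av\rangle+\Theta(\nu)\quad\text{for all }v,\nu .$$
This set is closed and convex, and it is stable under adding nonnegative forms.

By Alexandrov's theorem, a convex function is twice differentiable almost everywhere, and its distributional Hessian dominates the pointwise one [3, Sections 6.3–6.4]. At an interior point $w$ of twice differentiability, $U(\mathbf x,\cdot)$ is touched from below by a linear function minus the function $\Gamma$ of an optimal tree. Lemma 3 shows that its Hessian there belongs to $\mathcal K$. Hence so do the Hessians of its mollifications.

On the smaller simplex $\{w_i\ge\varepsilon\text{ for all }i\}$, let $U_\varepsilon$ be a mollification at a scale less than $\varepsilon$, plus $\varepsilon\sum(w_i-\varepsilon)\log(w_i-\varepsilon)$. Define $W_\varepsilon$ and $V_\varepsilon$ from $U_\varepsilon$ by the formulas above. As $\varepsilon\to0$, $V_\varepsilon\to V$ locally uniformly, and $\inf_{\mathbb R^n}V_\varepsilon\ge-o(1)$.

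The maximum defining $W_\varepsilon$ is attained at a unique, nondegenerate interior point. So $W_\varepsilon$ is smooth and convex, and
$$\nabla^2W_\varepsilon[v,v]=\max_\nu\Big\{4\Big\langle v,\sum\nu_ix_i\Big\rangle-\nabla^2U_\varepsilon[\nu,\nu]\Big\}\le4\langle v,Av\rangle$$
for some $A$ of trace at most $\tau$. Thus $\operatorname{tr}\nabla^2W_\varepsilon\le4\tau$.

Let $g=\nabla W_\varepsilon(c)$. Convexity gives $V_\varepsilon(g/2)\le V_\varepsilon(c)-|c-g/2|^2$. If $c\in\mathbb S$ and $V(c)\le1/4$, it follows that $|c-g/2|\le1/2+o(1)$. Hence $\langle c,g\rangle\ge1-o(1)$. For small $\varepsilon$, the spherical Laplacian at all such points satisfies
$$\Delta_{\mathbb S}V_\varepsilon(c)\ge-4\tau+(n-1)\langle c,g\rangle>0.\tag{30}$$

IV. *Connectedness.* Suppose that $Y$ is the union of two disjoint nonempty compact sets $Y_1,Y_2$.

Each $Y_s$ contains a point $c_s$ with $V(c_s)\ge1/4$. Otherwise some $Y_s$ has an open neighbourhood in $\mathbb S$ on which $V\le1/4$ and on whose boundary $V<\alpha r^2/2$. For small $\varepsilon$, the function $V_\varepsilon$ would have a local maximum in this neighbourhood, contrary to (30). By (29), $\operatorname{dist}(c_s,M)\ge1/2$.

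For $s=1,2$ and each $i$, choose a two-dimensional subspace containing $c_s$ and $x_i$. By the choice of $r$, some $c\in\mathbb S$ has distance greater than $5r$ from all these $2k$ subspaces.

The shortest arc from $c_s$ to $c$ stays at distance at least $r$ from $M$. Indeed, a point of this arc within $r$ of $x_i$ would have arc parameter at least $1/4$. The distance from the corresponding subspace is proportional to the sine of the arc parameter. So $c$ would lie within $r/\sin(1/4)<5r$ of that subspace.

By (29), both arcs lie in $Y$. They join $Y_1$ to $Y_2$, a contradiction. This proves (ii). □

## 5. Consequences

**Corollary 1.** *The bounds* (1) *hold for all large $n$, so $k(n)=\exp(n^{1/2+o(1)})$. They remain true if the definition of $k(n)$ is restricted to $C=B$, compact metric $D$ and jointly continuous $F$.*

*Proof.* Combine Theorems 1 and 2. □

**Corollary 2.** *For large $n$, the least number of points sufficient to trap every nonempty compact family of convex bodies in $\mathbb R^n$ also lies between the bounds in* (1).

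*Proof.* The upper bound is Lemma 2. For $C=B$, the proof of Theorem 1 applies to any $k\ge1$ which suffices for trapping in $\mathbb R^n$. So Theorem 2 gives the lower bound. □

**Remark 1.** Tuy's theorem also holds under his condition (A), where $F$ is lower rather than upper semi-continuous in $x$ in every line segment. Theorem 1 has no such counterpart, even for $n=2$.

Given $k$, let $C$ be a convex polygon with vertices $v_1,\dots,v_{3k+2}$ and no three diagonals through an interior point. Let $D$ be the complete graph on $3k+2$ vertices, as a one-dimensional complex. Put $C(y)=\{v_i\}$ at the vertex $i$, and $C(y)=[v_i,v_j]$ on the open edge $ij$. Let $F(x,y)=0$ for $x\in C(y)$, and $F(x,y)=1$ otherwise.

This function is quasiconvex and lower semi-continuous in $x$, and u.s.c. in $y$. For $0<\alpha\le1$ and $|M|\le k$, the set $D_\alpha^M$ arises from $D$ by deleting at most $k$ open stars and $2k$ open edges. It is therefore connected. Nevertheless $\eta=0$ and $\gamma=1$.

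**Remark 2.** The bounds for $\log k(n)$ in (1) differ by a factor of order $\log^{7/2}n$. We have not determined the correct logarithmic factor.
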